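\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Notation}{Notation}
\newtheorem{Remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\arcosh}{arcosh}
\allowdisplaybreaks

\title{Sharp truncation thresholds for the bilateral delay compensator\\ of a 2-D reaction-diffusion equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far the kernel series can be truncated in the bilateral backstepping compensator of Guan, Chen, Qi and Du for an input delayed reaction-diffusion equation on a rectangle. Let $\lambda$ be the reaction coefficient, $2L$ the length of the actuated sides and $2l$ their distance. Keep all unstable longitudinal frequencies, and let $M^*$ be the least order such that every transverse partial sum of at least that order is stabilizing. This order does not depend on the delay. For a fixed rectangle and $\lambda\to\infty$, its growth changes at the aspect ratio $\rho_c=2.66\ldots$ given by $\cosh(\pi/(2\rho_c))=G$, where $G=1.1789\ldots$ is the Wilbraham--Gibbs constant. If $L/l<\rho_c$, then $M^*=2l\sqrt\lambda/\pi+O(\lambda^\varepsilon)$ for every $\varepsilon>0$, and the remainder is unbounded. If $L/l\ge\rho_c$, then $\limsup M^*/(l^2\lambda)$ is positive, and we compute it. In this case, adding exact terms to a stabilizing sum can destroy stability. Multiplying the kernels by $3/4$ restores the square-root law on every rectangle, whereas Fej\'er summation in the transverse index needs order $\exp((1+o(1))l\sqrt\lambda)$. A numerical example is stable at order four and unstable at order five.
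\end{abstract}

\noindent\textbf{Key words:} 2-D reaction-diffusion; Input delay; Bilateral backstepping; Late lumping; Gibbs constant.

\section{Introduction}
Unstable reaction-diffusion equations model thermal and chemical processes whose actuators sit on the boundary and respond with a delay. Backstepping provides explicit feedback laws for such processes. When the delay is compensated, the gains are infinite trigonometric series, and an implementation that evaluates them retains finitely many terms. The stability theorem for the full series does not say how many terms are needed.

The backstepping delay compensator for a 1-D reaction-diffusion equation was introduced in \cite{krstic}, and \cite{qi} treats a cylindrical surface. A different approach is taken in \cite{prieur}, where Artstein's reduction \cite{artstein} is applied to the unstable modes and their poles are placed. With gains designed in that way, the unstable modes are all that the controller needs.

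Bilateral backstepping was proposed in \cite{vazquez} and requires less control effort than its unilateral counterpart when the reaction coefficient is large. Guan, Chen, Qi and Du \cite{guan} combined it with delay compensation on a rectangle actuated on two opposite sides. Their kernels are double sine series with singular initial values, and their theorem asserts exponential stability in the $L^2\times H^1\times H^1$ norm when the full series are used.

Approximating such a law after its design is known as late lumping; see \cite[Section 6.2]{survey}. Sufficient conditions for the approximation to be stabilizing are obtained by Lyapunov methods in \cite{auriol}, and convergence of the closed-loop spectrum is proved in \cite{riesmeier}. Closest to our question is \cite{kalantarov}, which builds a 1-D backstepping controller from finitely many Fourier modes and estimates how many modes suffice for that design. We are not aware of an earlier sharp threshold for the truncation of a given backstepping compensator.

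Here we find this threshold for the compensator of \cite{guan}, in the regime of large reaction coefficient $\lambda$ that motivates bilateral control. The plant has about $2l\sqrt\lambda/\pi$ unstable transverse frequencies, where $2l$ is the distance between the actuated sides. One might expect every partial sum that goes somewhat beyond them to be stabilizing. This is true if and only if the aspect ratio of the rectangle is below $2.66\ldots$. On longer rectangles, for an unbounded set of $\lambda$, stability is lost again at orders proportional to $l^2\lambda$. The reason is that the discarded terms act like a static gain, which follows the sine integral and overshoots to the Wilbraham--Gibbs constant \cite{hewitt}. Our lower bounds concern the kernels of \cite{guan}, and do not apply to redesigned controllers such as that of \cite{prieur}.

The main results are the following.
\begin{itemize}
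\item Stability of the truncated loop is independent of the delay. If the unstable longitudinal frequencies are kept, every transverse order $M\ge 2l\sqrt\lambda/\pi+2l^2\lambda/\pi^2$ is stabilizing, for all parameter values. The constant $2/\pi^2=0.202\ldots$ cannot be lowered below $0.165$.
\item For a fixed rectangle and large $\lambda$, we obtain an explicit stability criterion, the critical aspect ratio, and the sharp constant above that ratio.
\item In the same regime, a constant reduction of the gain removes the late instability. Fej\'er summation, the usual remedy for Gibbs oscillations, fails up to an exponentially large order.
\end{itemize}

Section 2 introduces the truncated compensator and its characteristic functions. Section 3 states and proves the results. Section 4 gives a numerical example, and Section 5 concludes.

\begin{Notation}
Let $\mathcal D_1=(-L,L)\times(-l,l)$ and $\mathcal D_2=(-L,L)\times(0,\tau)$. We use the dimensionless numbers
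\[
a=l\sqrt\lambda,\qquad \kappa=\Big(\frac{\pi l}{2L}\Big)^2,\qquad h=\cosh\sqrt\kappa,
\]
and
\[
S(x)=\frac2\pi\int_0^x\frac{\sin t}{t}\,dt,\qquad G=S(\pi)=1.1789\ldots,\qquad \rho_c=\frac{\pi}{2\arcosh G}=2.66\ldots .
\]
On $[0,\infty)$ we have $0\le S\le G$, and $S(x)\to1$ as $x\to\infty$. The function $S$ increases on $[0,\pi]$, with inverse $S^{-1}:[0,G]\to[0,\pi]$. Note that $h\le G$ if and only if $L/l\ge\rho_c$.

Congruences are modulo $2$, and square roots have nonnegative real part. Asymptotic statements refer to $a\to\infty$. The constants in them may depend on $L/l$ and $\varepsilon$, but not on the order $M$, the gain $g$ or the spectral variable $\sigma$ introduced below.
\end{Notation}

\section{Controller design}
\subsection{Problem description}
For $\lambda,\tau>0$, the plant of \cite{guan} is
\begin{align}
&u_t=u_{xx}+u_{yy}+\lambda u\quad\text{in }\mathcal D_1,\qquad u(\pm L,y,t)=0,\label{plant}\\
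&u(x,l,t)=U_1(x,t-\tau),\qquad u(x,-l,t)=U_2(x,t-\tau).\label{bc}
\end{align}
The actuator states are $v_i(x,s,t)=U_i(x,t+s-\tau)$ on $\mathcal D_2$. Dividing lengths by $l$ and times by $l^2$ leaves $a$ and $\kappa$ unchanged. In all computations we therefore take $l=1$, so that $\lambda=a^2$. Put
\begin{gather*}
\omega_m=\frac{m\pi}2,\qquad \beta_m=\sqrt{\omega_m^2-\lambda},\qquad \mu_{nm}=-n^2\kappa-\beta_m^2,\\
\varphi_n(x)=\sin\big(n\sqrt\kappa\,(x+L)\big),\qquad \phi_m(y)=\sin\big(\omega_m(y+1)\big).
\end{gather*}
Write $u=\sum u_{nm}\varphi_n\phi_m$ and $U_i=\sum U_{in}\varphi_n$. By Green's formula, the weak form of \eqref{plant}--\eqref{bc} is
\begin{equation}\label{modal}
\dot u_{nm}(t)=\mu_{nm}u_{nm}(t)+V_{nm}(t-\tau),\qquad V_{nm}=\omega_m\big((-1)^{m+1}U_{1n}+U_{2n}\big).
\end{equation}
Solutions are understood in this sense.

\subsection{The truncated compensator}
The bilateral kernel of \cite{vazquez,guan} is
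\[
p(y,\xi)=-\frac\lambda2(y+\xi)\frac{I_1\big(\sqrt{\lambda(y^2-\xi^2)}\big)}{\sqrt{\lambda(y^2-\xi^2)}},
\]
where $I_1$ is the modified Bessel function. It satisfies
\begin{equation}\label{kerneleq}
p_{yy}-p_{\xi\xi}=\lambda p,\qquad p(y,y)=-\lambda y/2,\qquad p(y,-y)=0.
\end{equation}
Let $p_m=\int_{-1}^1p(1,\xi)\phi_m(\xi)\,d\xi$. For integers $N,M\ge1$ and real weights $w_1,\dots,w_M$, define
\begin{equation}\label{gamma}
\gamma_1(x,\theta,s,\xi)=\frac1L\sum_{n=1}^N\sum_{m=1}^M w_mp_me^{\mu_{nm}s}\varphi_n(x)\varphi_n(\theta)\phi_m(\xi)
\end{equation}
and $\gamma_2(x,\theta,s,\xi)=\gamma_1(x,\theta,s,-\xi)$. Since $-p(-1,\xi)=p(1,-\xi)$, the choice $N=M=\infty$, $w_m=1$ gives the kernels of \cite{guan}. For $i=1,2$, the control law is
\begin{align}
U_i(x,t)={}&\int_{-L}^L\int_{-1}^1\gamma_i(x,\theta,\tau,\xi)u(\theta,\xi,t)\,d\xi\,d\theta\nonumber\\
&-\int_{-L}^L\int_{t-\tau}^t\partial_\xi\gamma_i(x,\theta,t-r,1)U_1(\theta,r)\,dr\,d\theta\nonumber\\
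&+\int_{-L}^L\int_{t-\tau}^t\partial_\xi\gamma_i(x,\theta,t-r,-1)U_2(\theta,r)\,dr\,d\theta.\label{law}
\end{align}
We speak of the \emph{partial sum of order $M$ with gain $g$} when $w_m=g$, and of the \emph{Fej\'er sum of order $M$} when $w_m=1-m/(M+1)$. Throughout the paper we assume
\begin{equation}\label{N}
\mu_{N+1,1}<0.
\end{equation}
This is necessary for stability, because modes with $n>N$ receive no feedback.

\begin{Remark}
In equations (49)--(50) of the arXiv version of \cite{guan}, the two history integrals are printed with the opposite signs. We regard this as a misprint: by \eqref{modal}, the signs in \eqref{law} are those that predict the state at time $t+\tau$. The stability estimates of \cite{guan} are not used below.
\end{Remark}

\begin{Definition}
The law \eqref{law} is \emph{stabilizing} if there are $C,\delta>0$ such that
\[
\mathcal E(t):=\|u(t)\|_{L^2(\mathcal D_1)}^2+\|v_1(t)\|_{H^1(\mathcal D_2)}^2+\|v_2(t)\|_{H^1(\mathcal D_2)}^2\le Ce^{-\delta t}\mathcal E(0),\qquad t\ge0,
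\]
for all initial data in $L^2\times H^1\times H^1$ with $v_i(\cdot,\tau,0)=U_i(\cdot,0)$. We denote by $M_g^*$ the least positive integer such that the partial sums with gain $g$ are stabilizing for all $M\ge M_g^*$.
\end{Definition}

\subsection{Characteristic functions}
Let $c_m=2(-1)^m\omega_mp_m$, and set
\[
D_1(\sigma)=\cosh\sqrt\sigma,\qquad D_2(\sigma)=\frac{\sinh\sqrt\sigma}{\sqrt\sigma}.
\]
Then $D_j(\sigma)=\prod_{m\equiv j}(1+\sigma/\omega_m^2)$, so $|D_j(\sigma)|\ge1$ for $\Re\sigma\ge0$. For $j=1,2$, define the entire functions
\begin{equation}\label{F}
F_j(\sigma)=D_j(\sigma-\lambda)\Big(1+\sum_{m\le M,\ m\equiv j}\frac{w_mc_m}{\sigma+\beta_m^2}\Big).
\end{equation}
The index $j=1$ corresponds to states that are even in $y$, and $j=2$ to odd states.

\begin{Lemma}\label{closed}
For $j=1,2$,
\begin{equation}\label{partial}
\frac{D_j(\sigma)}{D_j(\sigma-\lambda)}=1+\sum_{m\equiv j}\frac{c_m}{\sigma+\beta_m^2}.
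\end{equation}
Moreover, with the limiting value understood if $\beta_m=0$,
\begin{equation}\label{cm}
c_m=2\omega_m\sin(\omega_m-\beta_m)\quad(m\text{ odd}),\qquad
c_m=\frac{2\omega_m^2}{\beta_m}\sin(\omega_m-\beta_m)\quad(m\text{ even}).
\end{equation}
\end{Lemma}
\begin{proof}
Let $f''+\lambda f=\sigma f$ and $W(y)=f(y)-\int_{-y}^yp(y,\xi)f(\xi)\,d\xi$. Two integrations by parts and \eqref{kerneleq} give $W''=\sigma W$, $W(0)=f(0)$ and $W'(0)=f'(0)$. With $\zeta=\sqrt{\sigma-\lambda}$, take $f=\cosh(\zeta y)/\cosh\zeta$ if $j=1$, and $f=\sinh(\zeta y)/\sinh\zeta$ if $j=2$. Then $W(1)$ is the left side of \eqref{partial}.

By Green's formula, $\int_{-1}^1f\phi_m$ equals $2(-1)^{m+1}\omega_m/(\sigma+\beta_m^2)$ for $m\equiv j$, and is zero otherwise. Parseval's identity applied to $W(1)=1-\int_{-1}^1p(1,\xi)f(\xi)\,d\xi$ gives \eqref{partial}. Taking residues at $\sigma=-\beta_m^2$ yields $c_m=2\omega_m\sin\omega_m\cos\beta_m$ for odd $m$, and $c_m=-2\omega_m^2\cos\omega_m\sin\beta_m/\beta_m$ for even $m$. This is \eqref{cm}.
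\end{proof}

For a partial sum with gain $g$, Lemma \ref{closed} gives
\begin{equation}\label{FT}
\frac{F_j(\sigma)}g=D_j(\sigma)-\big(T_j(\sigma)-b\big)D_j(\sigma-\lambda),
\end{equation}
where
\[
b=\frac1g-1,\qquad T_j(\sigma)=\sum_{m>M,\ m\equiv j}\frac{c_m}{\sigma+\beta_m^2}.
\]
If $\omega_m>a$, then $0<\omega_m-\beta_m<\lambda/(2\beta_m)$. Hence \eqref{cm} implies, for both parities,
\begin{equation}\label{cbound}
\frac{|c_m|}{\beta_m^2}<\frac{\lambda\omega_m^2}{\beta_m^4}<\frac{\lambda}{(\omega_m-a)^2}.
\end{equation}

\section{Stability analysis}
All four theorems assume \eqref{N}. The first holds for all $L,l,\lambda,\tau>0$.

\begin{Theorem}\label{all}
Whether \eqref{law} is stabilizing depends neither on $\tau$ nor on $N$. The partial sum with gain $1$ is stabilizing whenever
\begin{equation}\label{rule}
M\ge\frac{2a}\pi+\frac{2a^2}{\pi^2}.
\end{equation}
For every $g\in[2/3,1]$, the order $M_g^*$ is finite.
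\end{Theorem}

\begin{Theorem}\label{criterion}
Fix $L/l$ and $\varepsilon\in(0,1)$. For $g\in[2/3,1]$ and $M\ge2a/\pi+a^\varepsilon$, put
\[
B=\Big(S\Big(\frac{a^2}{\pi M}\Big)+1-\frac1g\Big)\cos a .
\]
There is $a_0=a_0(L/l,\varepsilon)$ such that, for $a\ge a_0$, the partial sum of order $M$ with gain $g$ is stabilizing if $B\le h-\varepsilon$. If $a\ge a_0$ and $B\ge h+\varepsilon$, the closed loop has an exponentially growing solution.
\end{Theorem}

\begin{Theorem}\label{count}
Fix $L/l$ and $\varepsilon\in(0,1)$, and let $a\to\infty$.
\begin{enumerate}
\item[(a)] If $L/l<\rho_c$, then $M_1^*=2a/\pi+O(a^\varepsilon)$.
\item[(b)] If $L/l\ge\rho_c$, then
\begin{equation}\label{limsup}
\limsup_{a\to\infty}\frac{M_1^*}{a^2}=\frac1{\pi S^{-1}(h)}\ge\frac1{\pi^2}.
\end{equation}
Along any sequence with $\cos a\to\chi>h/G$, the ratio $M_1^*/a^2$ tends to $1/(\pi S^{-1}(h/\chi))$. Nevertheless, there is $\delta>0$ such that, for large $a$, all orders $2a/\pi+a^\varepsilon\le M\le\delta a^2$ are stabilizing with gain $1$.
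\item[(c)] If $g\in[2/3,5/6]$, then $M_g^*=2a/\pi+O(a^\varepsilon)$ for every $L/l$.
\item[(d)] If $g\in[2/3,1]$, then $\limsup_{a\to\infty}(M_g^*-2a/\pi)=\infty$ for every $L/l$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{fejer}
Fix $L/l$. For large $a$, no Fej\'er sum of order $M\le e^{a-5\sqrt a}$ is stabilizing, and every Fej\'er sum of order $M\ge a^5e^a$ is stabilizing.
\end{Theorem}

As $L/l\to\infty$, the constant in \eqref{limsup} tends to $1/(\pi S^{-1}(1))=0.1652\ldots$. No smaller number can therefore replace $2/\pi^2$ in \eqref{rule}. Part (d) shows that the remainders in (a) and (c) cannot be improved to $O(1)$, even on a square.

The proofs of Theorems \ref{all}--\ref{count} have three steps. We first reduce stability to the location of the zeros of $F_1$ and $F_2$. We then show that, for large $a$, these zeros are controlled by one real number. Finally, we evaluate that number. The first step uses Artstein's reduction \cite{artstein}, as in \cite{prieur}.

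\begin{Proposition}\label{reduction}
The closed loop has a unique solution. The law \eqref{law} is stabilizing if and only if $F_1F_2$ has no zero with $\Re\sigma\ge\kappa$. A zero with $\Re\sigma>\kappa$ gives an exponentially growing solution.
\end{Proposition}
\begin{proof}
For $n\le N$ and $m\le M$, let
\[
P_{nm}(t)=e^{\mu_{nm}\tau}u_{nm}(t)+\int_{t-\tau}^te^{\mu_{nm}(t-r)}V_{nm}(r)\,dr.
\]
By \eqref{modal}, $P_{nm}(t)=u_{nm}(t+\tau)$. Since $\phi_m'(1)=(-1)^m\omega_m$ and $\phi_m'(-1)=\omega_m$, the law \eqref{law} reads
\begin{equation}\label{Umodal}
U_{1n}=\sum_{m\le M}w_mp_mP_{nm},\qquad U_{2n}=\sum_{m\le M}(-1)^{m+1}w_mp_mP_{nm}\qquad(n\le N),
\end{equation}
with $U_{in}=0$ for $n>N$. Consequently,
\begin{equation}\label{ode}
\dot P_{nm}=\mu_{nm}P_{nm}-2(-1)^m\omega_m\sum_{k\le M,\ k\equiv m}w_kp_kP_{nk}.
\end{equation}
This finite system determines the inputs, and \eqref{modal} then determines $u$.

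For each $n$ and each parity $j$, the matrix in \eqref{ode} is diagonal plus rank one. In the variable $\sigma=s+n^2\kappa$, where $s$ is the eigenvalue parameter, its characteristic polynomial is
\begin{equation}\label{Pi}
\Pi_j(\sigma)=\Big(1+\sum_{m\le M,\ m\equiv j}\frac{w_mc_m}{\sigma+\beta_m^2}\Big)\prod_{m\le M,\ m\equiv j}(\sigma+\beta_m^2).
\end{equation}
The zeros of $F_j$ are the roots of $\Pi_j$ and the numbers $-\beta_m^2$ with $m>M$, $m\equiv j$.

Suppose that all these zeros satisfy $\Re\sigma<\kappa$. Then \eqref{ode} is exponentially stable, and $|P(0)|^2\le C\mathcal E(0)$. For $t\ge0$, each $U_i$ is a finite sine sum that decays exponentially together with its derivatives. The compatibility condition joins it to the initial history as an $H^1$ function. This proves the estimate for $v_1,v_2$. By the trace theorem, it also gives $\|U_i(\cdot,t)\|_{L^2}^2\le Ce^{-\delta t}\mathcal E(0)$ for $t\ge-\tau$.

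The retained modes of $u$ are bounded by $C\mathcal E(0)^{1/2}$ on $[0,\tau]$ and equal $P_{nm}(t-\tau)$ afterwards. Every omitted mode has $\mu_{nm}<0$, so $\mu_{nm}\le-\delta'm^2$ for some $\delta'>0$ common to all of them. Their free response decays exponentially. By Minkowski's inequality, the $L^2$ norm of their forced response is at most
\[
C\int_0^t\Big(\sum_{m\ge1}m^2e^{-2\delta'm^2r}\Big)^{1/2}\sum_{i=1}^2\|U_i(\cdot,t-r-\tau)\|_{L^2}\,dr.
\]
The square root is at most $Cr^{-3/4}e^{-\delta'r/2}$, so this response also decays exponentially.

Conversely, let $F_j(\sigma)=0$ with $\Re\sigma\ge\kappa$. If $\sigma=-\beta_m^2$ for some $m>M$, then $u=e^{(\sigma-\kappa)t}\varphi_1\phi_m$, $U_i=0$ is a solution. Otherwise, \eqref{ode} has a nonzero solution with $n=1$ that is proportional to $e^{(\sigma-\kappa)t}$. Define $U_i$ by \eqref{Umodal} for all $t\ge-\tau$, and take $u_{nm}(0)=P_{nm}(-\tau)$ for the retained modes. The real or imaginary part of the resulting closed-loop solution does not decay, and it grows exponentially if $\Re\sigma>\kappa$.
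\end{proof}

The next lemma says that the full gain satisfies Kalman's return difference inequality \cite{kalman}.

\begin{Lemma}\label{kalmanlem}
The function $Q_j(\sigma)=D_j(\sigma-\lambda)/D_j(\sigma)$ satisfies $|Q_j(\sigma)|\le1$ for $\Re\sigma\ge0$, $\lambda>0$ and $j=1,2$.
\end{Lemma}
\begin{proof}
Since $D_2(\sigma)=\prod_{k\ge1}D_1(4^{-k}\sigma)$, it suffices to treat $j=1$ for all $\lambda>0$. By symmetry and continuity, assume $\Im\sigma>0$. Write
\begin{equation}\label{XY}
\sqrt\sigma=X+\mathrm iY,\qquad \sqrt{\sigma-\lambda}=X'+\mathrm iY'.
\end{equation}
Then $X\ge Y>0$ and $\rho:=X'/X=Y/Y'\in(0,1)$. We have $|\cosh(X+\mathrm iY)|^2=1+\sinh^2X-\sin^2Y$, and convexity gives $\sinh X'\le\rho\sinh X$. It is therefore enough to prove
\begin{equation}\label{trig}
\sin^2Y-\sin^2Y'\le(1-\rho^2)\sinh^2Y.
\end{equation}
The left side equals $-\sin(Y'+Y)\sin(Y'-Y)$, which is nonpositive if $Y+Y'\le\pi$. If $Y+Y'>\pi$ and $Y\le1$, then $Y'>2$, and
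\[
\sin^2Y\le Y^2-\tfrac13Y^4+\tfrac2{45}Y^6\le Y^2-\tfrac14Y^4\le(1-\rho^2)Y^2.
\]
If $Y\ge1$, the left side of \eqref{trig} is at most $d=\min(1,Y'-Y)$. By concavity in $d$,
\[
1-\rho^2\ge1-\frac{Y^2}{(Y+d)^2}\ge d\,\frac{2Y+1}{(Y+1)^2}\ge\frac{3d}{4Y^2}.
\]
Since $\sinh^2Y\ge Y^2\sinh^21\ge\frac43Y^2$, inequality \eqref{trig} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
The functions $F_j$ involve neither $\tau$ nor $N$, so Proposition \ref{reduction} gives the first claim. If $\omega_M>a$ and $\Re\sigma\ge0$, then \eqref{cbound} and convexity give
\[
|T_j(\sigma)|<\sum_{m>M,\ m\equiv j}\frac\lambda{(\omega_m-a)^2}\le\frac1\pi\int_{\omega_M}^\infty\frac{\lambda\,d\omega}{(\omega-a)^2}=\frac{\lambda}{\pi(\omega_M-a)}.
\]
Thus $|T_j-b|<1$ if $g=1$ and \eqref{rule} holds. The same is true for large $M$ if $g\in[2/3,1]$, because then $0\le b\le1/2$. By \eqref{FT} and Lemma \ref{kalmanlem}, $F_j$ has no zero with $\Re\sigma\ge0$.
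\end{proof}

We turn to the second step.

\begin{Lemma}\label{local}
Consider a partial sum with $g\in[2/3,1]$ and $M>2a/\pi$, and put $A_M=(T_1(0)-b)\cos a$. Then $A_M=O(\log a)$. For large $a$, in the half-plane $\Re\sigma\ge0$, the function $F_2$ has no zero, $F_1$ has no zero with $|\sigma|\ge\sqrt a$, and
\begin{equation}\label{limit}
F_1(\sigma)/g=\cosh\sqrt\sigma-A_M+o(1)\qquad\text{for }|\sigma|\le\sqrt a.
\end{equation}
\end{Lemma}
\begin{proof}
For $m>M$ we have $\omega_m-a>\pi/2$. Hence $\beta_m^2\ge\pi a$ and $\omega_m/\beta_m\le\sqrt{1+a}$. Also $2\omega_m/\beta_m^2\le2/(\omega_m-a)$. Use these bounds in \eqref{cm} when $\omega_m-a\le\lambda$, and use \eqref{cbound} otherwise. This gives
\begin{equation}\label{sums}
\sum_{m>M,\ m\equiv1}\frac{|c_m|}{\beta_m^2}=O(\log a),\qquad \sum_{m>M,\ m\equiv2}\frac{|c_m|}{\beta_m^2}=O(\sqrt a\log a).
\end{equation}
These sums bound $|T_1|$ and $|T_2|$ in the half-plane.

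For $|\sigma|\le\sqrt a$, we have $\sqrt{\lambda-\sigma}=a+O(a^{-1/2})$, and therefore
\[
D_1(\sigma-\lambda)=\cos a+O(a^{-1/2}),\qquad D_2(\sigma-\lambda)=O(a^{-1}).
\]
Since $\beta_m^2\ge\pi a$, also $T_1(\sigma)-T_1(0)=O(a^{-1/2}\log a)$. Substitution in \eqref{FT} gives \eqref{limit} and $F_2/g=D_2+o(1)\ne0$.

It remains to exclude zeros with $|\sigma|\ge\sqrt a$. We have $F_j=gD_j(1-E_j)$, where $E_j=(T_j-b)Q_j$ is analytic and bounded in the half-plane. By the Phragm\'en--Lindel\"of principle, it suffices to show $|E_j|\le0.95$ on the boundary of $\{\Re\sigma>0,\ |\sigma|>\sqrt a\}$. On that boundary $r:=|\sigma|\le|\sigma-\lambda|$. In the notation \eqref{XY}, it follows that
\[
|Q_j|\le\frac{\cosh X'}{\sinh X},\qquad X-X'=\frac{\lambda(X+X')}{|\sqrt\sigma+\sqrt{\sigma-\lambda}|^2}\ge\frac{\lambda\sqrt{r/2}}{4(r+\lambda)}.
\]
For $\sqrt a\le r\le a^3$, this gives $X-X'\ge a^{1/4}/C$, so $E_j=o(1)$ by \eqref{sums}.

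For $\sigma=\pm\mathrm ir$ with $r\ge a^3$, put $z=\lambda/(2\sqrt{2r})$. Then $X-X'=z+O(\lambda^2r^{-3/2})=z+o(1)$ and $X'\to\infty$, so $|Q_j|\le(1+o(1))e^{-z}$. Because $|c_m|\le2\omega_m\sqrt{1+a}$, the terms of $T_j$ with $\omega_m\le a^{9/8}$ contribute $O(a^{11/4}/r)=o(1)$. For the other terms, $\beta_m\sim\omega_m$, $|c_m|\le(1+o(1))\lambda$ and $|\sigma+\beta_m^2|\ge(r+\beta_m^2)/\sqrt2$. Thus
\[
|T_j|\le o(1)+(1+o(1))\frac{\sqrt2\,\lambda}{\pi}\int_0^\infty\frac{d\omega}{r+\omega^2}=o(1)+(1+o(1))\,2z.
\]
Hence $|E_j|\le(1+o(1))(2z+\frac12)e^{-z}\le(1+o(1))\,2e^{-3/4}$, and $2e^{-3/4}<0.945$.
\end{proof}

\begin{Proposition}\label{scalar}
Fix $L/l$ and $\varepsilon>0$, and let $H=\cosh(\sqrt\kappa+6)$. For large $a$, a partial sum with $g\in[2/3,1]$ and $M>2a/\pi$ is stabilizing if $-2\le A_M\le h-\varepsilon$. The closed loop has an exponentially growing solution if $A_M\ge h+\varepsilon$ or $A_M\le-H$.
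\end{Proposition}
\begin{proof}
Suppose that $\Re\sigma\ge\kappa$ and that $\cosh\sqrt\sigma$ is real. Then $X^2\ge Y^2+\kappa$ and $Y\in\pi\mathbb Z$, so the value is at least $h$ or at most $-\cosh\pi<-2$. Moreover, $|\cosh\sqrt\sigma|\to\infty$ as $|\sigma|\to\infty$ in this half-plane. By compactness, $|\cosh\sqrt\sigma-A|$ has a positive lower bound there, uniformly for $A\in[-2,h-\varepsilon]$. Lemma \ref{local} and Proposition \ref{reduction} give the first claim.

If $A_M\ge h+\varepsilon$, then \eqref{limit} gives $F_1(\kappa)<0<F_1(\sqrt a)$. Hence $F_1$ has a real zero larger than $\kappa$.

If $A_M\le-H$, let $z_0=\arcosh|A_M|+\mathrm i\pi$. On the disc $|z-z_0|\le1$ we have $\Re z^2>\kappa$, and $|z|^2<\sqrt a$ because $A_M=O(\log a)$. On its boundary,
\[
|\cosh z-A_M|=2\Big|\sinh\frac{z+z_0}2\,\sinh\frac{z-z_0}2\Big|\ge2\sinh5\,\sin\tfrac12>1.
\]
By \eqref{limit} and Rouch\'e's theorem, $F_1(z^2)$ has a zero in the disc.
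\end{proof}

The third step is the evaluation of the discarded tail.

\begin{Lemma}\label{tail}
For fixed $\varepsilon\in(0,1)$, uniformly in $M\ge2a/\pi+a^\varepsilon$,
\begin{equation}\label{gibbs}
T_1(0)=S\Big(\frac{\lambda}{\pi M}\Big)+o(1).
\end{equation}
If $M$ is even and $|M-\lambda/\pi^2|\le1$, then
\begin{equation}\label{critical}
T_1(\kappa)=G+\frac4\lambda+O(\lambda^{-2}).
\end{equation}
\end{Lemma}
Appendix \ref{app} contains the proof.

\begin{proof}[Proof of Theorem \ref{criterion}]
By \eqref{gibbs}, $A_M=B+o(1)$. Since $|B|\le G<2$, the result follows from Proposition \ref{scalar} with $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
Decreasing $\varepsilon$ strengthens the statements, so we take it as small as needed. Stability requires $\mu_{1,M+1}<0$, and hence $M_g^*\ge2a/\pi-O(1)$. In case (a) we have $B\le G<h$. In case (c) we have $b\in[1/5,1/2]$, so $|B|\le G-1/5<1<h$. Theorem \ref{criterion} proves both parts.

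For (b), let $0<x<S^{-1}(h)$. Every $M\ge a^2/(\pi x)$ has $B\le S(x)<h$. This proves the upper bound in \eqref{limsup}.

Next let $\cos a\to\chi>h/G$, and put $x_0=S^{-1}(h/\chi)<\pi$. If $0<x<x_0$, every $M\ge a^2/(\pi x)$ has $B\le\chi S(x)+o(1)$, and $\chi S(x)<h$. If $x_0<x<\pi$, the order $M=\lceil a^2/(\pi x)\rceil$ has $B\to\chi S(x)>h$. Therefore $M_1^*/a^2\to1/(\pi x_0)$. The choice $\chi=1$ proves \eqref{limsup} when $h<G$.

When $h=G$, take $\lambda=\kappa+4\pi^2q^2$ with a large integer $q$, and take $M$ as in \eqref{critical}. Then $D_1(\kappa-\lambda)=1$, so $F_1(\kappa)=G-T_1(\kappa)<0$. Since $F_1$ is positive for large real $\sigma$, this order is not stabilizing. Thus \eqref{limsup} holds in this case as well.

Finally, choose $\delta$ so that $S(x)\le(1+h)/2$ for $x\ge1/(\pi\delta)$. Theorem \ref{criterion} then gives the last claim of (b).

For (d), we use a phase alignment argument familiar from lattice point problems \cite{ingham}. Take $a=2\pi q$ with $q\in\mathbb N$, so that $\cos a=1$ and $2a/\pi=4q$. Put $t_q=\pi\sqrt{2q}$ and $e_n=(-1)^{(n-1)/2}$ for odd $n$. For fixed odd $n$ and $m=4q+n$, we have $\beta_m=\frac\pi2\sqrt{n(8q+n)}=t_q\sqrt n+o(1)$. By \eqref{cm},
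\begin{equation}\label{terms}
\frac{c_m}{\beta_m^2}=\frac{2e_n}{\pi n}\cos(t_q\sqrt n)+o(1).
\end{equation}
Given $k\ge1$, choose $K$ with $\frac2\pi\sum_{k<n\le K,\ n\text{ odd}}n^{-1}>h+H+2$.

The square roots of the squarefree positive integers are linearly independent over $\mathbb Q$ \cite{besicovitch}. Kronecker's theorem \cite[Theorem 444]{hardy} states that, for rationally independent reals $\alpha_1,\dots,\alpha_d$, the points $(e^{\mathrm it\alpha_1},\dots,e^{\mathrm it\alpha_d})$ with $t\ge t_0$ are dense in the torus, for any $t_0$. Since $t_q\to\infty$ and $t_{q+1}-t_q\to0$, there is a sequence $q\to\infty$ along which $e^{\mathrm it_q\sqrt\nu}\to e_\nu$ for all odd squarefree $\nu\le K$.

Each odd $n\le K$ has the form $\nu r^2$ with such a $\nu$ and an odd $r$. Hence $e^{\mathrm it_q\sqrt n}\to e_\nu^r=e_n$. By \eqref{terms}, eventually $A_{4q+k}-A_{4q+K}>h+H+1$. One of these two numbers lies outside $(-H,h+1)$, so Proposition \ref{scalar} gives $M_g^*>4q+k$. As $k$ is arbitrary, (d) follows.
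\end{proof}

\begin{Remark}
The late instability comes from the even part of the bilateral design. The odd part, described by $F_2$, is the unilateral Dirichlet design of \cite{krstic} on $0<y<l$. By Lemma \ref{local}, for large $a$ it is stable at every order $M>2a/\pi$.
\end{Remark}

\begin{Remark}
By \eqref{limit}, the unstable real eigenvalue in Theorem \ref{criterion} is $l^{-2}((\arcosh B)^2-\kappa+o(1))$ in the original time scale. The growth is slow, since $(\arcosh G)^2<0.35$. This gives a second remedy. If the target system has a fixed damping $d$, so that $p$ is computed with $\lambda+d$, the proofs apply with $a=l\sqrt{\lambda+d}$ and with the stability threshold $\kappa+l^2d$. For $l^2d\ge0.35$, part (a) then holds on every rectangle.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{fejer}]
For a Fej\'er sum, Lemma \ref{closed} gives
\[
F_j(\sigma)=D_j(\sigma)-R_j(\sigma)D_j(\sigma-\lambda),\qquad R_j(\sigma)=\sum_{m\equiv j}\min\Big(1,\frac m{M+1}\Big)\frac{c_m}{\sigma+\beta_m^2}.
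\]
By \eqref{cbound}, for $\Re\sigma\ge0$ the terms of $R_j$ with $\omega_m>2a$ contribute
\begin{equation}\label{far}
O\big(a^2M^{-1}\log(M+1)\big).
\end{equation}

\emph{Sufficiency.} The numbers $-\beta_m^2$ are more than $7$ apart. Hence some $\xi\in[0,\kappa]$ is at distance at least $\min(\kappa,1)/2$ from all of them. For $\omega_m\le2a$, \eqref{cm} gives $|c_m|\le8a^2e^a$. On the line $\Re\sigma=\xi$, these terms contribute $O(a^4e^a/M)$ to $R_j$. Thus $R_j=o(1)$ on that line if $M\ge a^5e^a$.

The product $R_jQ_j$ is analytic and bounded for $\Re\sigma\ge\xi$, because the zeros of $Q_j$ cancel the poles of $R_j$. Lemma \ref{kalmanlem} and the Phragm\'en--Lindel\"of principle give $|R_jQ_j|<1$ there. So $F_j$ has no zero with $\Re\sigma\ge\kappa$.

\emph{Necessity.} Suppose that an order $M\le e^a$ is stabilizing. Then $\omega_{M+1}^2>\lambda-\kappa$. The function $F_1$ is a positive multiple of
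\[
\Pi_1(\sigma)\prod_{m>M,\ m\equiv1}\frac{\sigma+\beta_m^2}{\omega_m^2},
\]
where $\Pi_1$ is real and monic, and all zeros satisfy $\Re\sigma<\kappa$. Hence $F_1$ is positive and increasing on $[\kappa,\infty)$.

Choose $\alpha\in\pi\mathbb Z\cap(a-2\pi,a-\pi]$, and put $\sigma_0=\lambda-\alpha^2$ and $\sigma_1=\lambda-(\alpha-\pi/2)^2$. For large $a$ we have $\kappa<\sigma_0<\sigma_1<16a$. Also $\sigma_1=-\beta_m^2$ for an odd $m\le M$, so \eqref{F} and \eqref{partial} give $F_1(\sigma_1)=w_mD_1(\sigma_1)$. Therefore $F_1(\sigma_0)$ and $D_1(\sigma_0)$ both lie in $(0,e^{4\sqrt a}]$. Since $|D_1(\sigma_0-\lambda)|=1$,
\begin{equation}\label{small}
|R_1(\sigma_0)|\le e^{4\sqrt a}.
\end{equation}

To bound $R_1(\sigma_0)$ from below, choose $\Omega\in\pi\mathbb Z\cap[a/3,a/2]$. For odd $m$ with $\Omega<\omega_m\le2a$, we have $|c_m|\le4ae^{\sqrt8a/3}$ and $|\sigma_0+\beta_m^2|=|\omega_m^2-\alpha^2|\ge1$. Together with \eqref{far}, this gives
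\[
(M+1)R_1(\sigma_0)=\frac4\pi Z+O(e^{0.95a}),
\]
where
\[
Z=\sum_{\omega_m<\Omega,\ m\equiv1}\psi(\omega_m)\sin\omega_m,\qquad \psi(\omega)=\frac{\omega^2\cosh\sqrt{\lambda-\omega^2}}{\omega^2-\alpha^2}.
\]
By the residue theorem, $Z=-\frac1{2\pi\mathrm i}\oint\psi(\omega)(\cos\omega)^{-1}d\omega$ around the half-disc $\{|\omega|\le\Omega,\ \Re\omega\ge0\}$. The diameter contributes
\[
\frac1{2\pi}\int_{-\Omega}^{\Omega}\frac{t^2\cosh\sqrt{\lambda+t^2}}{(t^2+\alpha^2)\cosh t}\,dt\ge\frac{e^a}{Ca^2}.
\]
The arc stays at distance at least $\pi/2$ from the zeros of the cosine, so $|\cos\omega|\ge e^{|\Im\omega|}/C$ on it. Write $\omega=a\sin(\eta_1+\mathrm i\eta_2)$ with $|\eta_1|<\pi/2$. Then
\[
\Re\sqrt{\lambda-\omega^2}-|\Im\omega|=a\,e^{-|\eta_2|}\cos\eta_1\le(1-\delta)a
\]
for an absolute $\delta>0$, by compactness of the annulus $1/3\le|\omega/a|\le1/2$. The arc thus contributes $O(ae^{(1-\delta)a})$. It follows that $(M+1)R_1(\sigma_0)\ge e^a/(Ca^2)$. With \eqref{small}, this gives $M>e^{a-5\sqrt a}$ for large $a$.
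\end{proof}

\section{Numerical example}
Loss of stability under refinement already occurs at moderate parameter values. Take $l=1$, $L=4$, $\lambda=44$, $N=16$ and any $\tau>0$. Then $\kappa\approx0.1542$, condition \eqref{N} holds, and the unstable modes have $m\le4$. Formula \eqref{cm} gives the following rounded values.
\begin{center}
\begin{tabular}{c|rrrrr}
$m$&1&2&3&4&5\\\hline
$-\beta_m^2$&$41.5326$&$34.1304$&$21.7934$&$4.5216$&$-17.6850$\\
$c_m$&$988.476$&$582.005$&$-502.011$&$-153.454$&$-7.6275$
\end{tabular}
\end{center}
By Proposition \ref{reduction}, stability is decided by the polynomials \eqref{Pi}, so no time-domain simulation is needed. Their rounded coefficients are as follows.
\begin{center}
\begin{tabular}{cc|l|l}
$M$&$g$&$\Pi_1$&$\Pi_2$\\\hline
4&1&$\sigma^2+423.1\sigma+212.7$&$\sigma^2+389.9\sigma+2760$\\
5&1&$\sigma^3+433.2\sigma^2+8179\sigma-3142$&$\sigma^2+389.9\sigma+2760$\\
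5&$3/4$&$\sigma^3+313.5\sigma^2+6081\sigma+1645$&$\sigma^2+282.8\sigma+2109$
\end{tabular}
\end{center}
Order four is stabilizing. At order five, $\Pi_1$ has a root near $0.377$, and the closed loop has a solution with growth rate about $0.22$. The gain $3/4$ makes order five stabilizing. Theorem \ref{all} guarantees stability with gain $1$ for all $M\ge14$.

For the example of \cite{guan}, where $L=l=1$ and $\lambda=7$, Theorem \ref{all} shows that $N=1$ and any $M\ge4$ are sufficient for every delay.

\section{Conclusion}
We have determined how far the kernels of the bilateral delay compensator of \cite{guan} can be truncated when the reaction coefficient is large. Below the aspect ratio $\rho_c$, all transverse orders slightly above the number of unstable transverse frequencies are stabilizing. From $\rho_c$ on, orders proportional to $l^2\lambda$ can fail, and the sharp constant is given by the sine integral. A constant reduction of the gain removes this failure, while Fej\'er summation raises the required order exponentially. The exact growth of the remainder $M_g^*-2a/\pi$ in Theorem \ref{count}(a) and (c) remains open, as do the thresholds for spatially varying reaction coefficients.

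\appendix
\section{The proof of Lemma \ref{tail}}\label{app}
We use van der Corput's derivative test \cite[Theorems 5.9, 5.11 and 5.13]{titchmarsh}. Let $k\ge2$ and $K=2^{k-1}$. If a real $C^k$ function $\Phi$ satisfies $\eta/C\le|\Phi^{(k)}|\le C\eta$ on an interval $I$ of length at most $J$, then
\begin{equation}\label{vdc}
\sum_{\nu\in I\cap\mathbb Z}e^{\mathrm i\Phi(\nu)}=O\big(1+J\eta^{1/(2K-2)}+J^{1-2/K}\eta^{-1/(2K-2)}\big),
\end{equation}
with a constant depending only on $k$ and $C$.

\begin{proof}
For $\omega>a$, set
\[
\beta=\sqrt{\omega^2-\lambda},\qquad \vartheta(\omega)=\omega-\beta=\frac\lambda{\omega+\beta},\qquad f(\omega)=\frac{2\omega\sin\vartheta(\omega)}{\beta^2}.
\]
Then $T_1(0)=\sum_{m>M,\ m\equiv1}f(\omega_m)$, and the nodes have spacing $\pi$. We have $\vartheta'=-\vartheta/\beta$, $\vartheta''=\lambda/\beta^3$ and $\omega/\beta=(\lambda+\vartheta^2)/(\lambda-\vartheta^2)$. The substitution $t=\vartheta(\omega)$ gives, for $\Omega>a$,
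\begin{equation}\label{integral}
\frac1\pi\int_\Omega^\infty f(\omega)\,d\omega=\frac2\pi\int_0^{\vartheta(\Omega)}\frac{\sin t}t\,\frac{\lambda+t^2}{\lambda-t^2}\,dt.
\end{equation}

\emph{High frequencies.} Let $\Omega=\max(\omega_M,a^{5/4})$. For $\omega\ge\Omega$, we have $f=O(\omega^{-1})$ and $f'=O(\omega^{-2}+\lambda\omega^{-3})$. Hence the sum over the nodes $\omega_m>\Omega$ differs from \eqref{integral} by $O(a^{-1/2})$.

Since $\vartheta(\Omega)\le a^{3/4}$, replacing the last fraction in \eqref{integral} by $1$ costs $O(\vartheta(\Omega)^2/\lambda)=O(a^{-1/2})$. Moreover, $\vartheta(\Omega)\sim\lambda/(2\Omega)$ and $|S(x)-S(x')|\le|\log(x/x')|$. This part of the sum therefore equals $S(\lambda/(2\Omega))+o(1)$.

If $\omega_M\ge a^{5/4}$, this is \eqref{gibbs}. Otherwise, $S(\lambda/(2\Omega))$ and $S(\lambda/(\pi M))$ are both $1+o(1)$. It then remains to show that the nodes in $(\omega_M,a^{5/4}]$ contribute $o(1)$.

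\emph{Intermediate frequencies.} Split these nodes into $O(\log a)$ blocks, each contained in a range $J<\omega-a\le2J$ with $a^\varepsilon\le J\le a^{5/4}$. Apply Leibniz' rule to $\vartheta''=\lambda(\omega-a)^{-3/2}(\omega+a)^{-3/2}$. All resulting terms have the same sign. For each fixed $k\ge2$, the quantity $|\vartheta^{(k)}|$ on the block is thus bounded above and below by positive constant multiples of
\[
\eta_k=\lambda(J+a)^{-3/2}J^{1/2-k}.
\]
For large $a$, we have $J^{1/2}<\lambda(J+a)^{-3/2}J^{1/2}\le a\le J^{1/\varepsilon}$. Hence there is an integer $k$ with $2\le k\le1/\varepsilon+3/2$ and $J^{-3/2}<\eta_k\le J^{-1/2}$.

Apply \eqref{vdc} to $\Phi(\nu)=\vartheta(\pi\nu+\pi/2)$. Since $2/K\ge1/(K-1)$, the sum of $e^{\mathrm i\vartheta(\omega_m)}$ over any consecutive nodes of the block is $O(J^{1-1/(4K-4)})$. The amplitude $2\omega/\beta^2$ is decreasing and at most $2/J$. By partial summation, the block contributes $O(J^{-1/(4K-4)})=O(a^{-\delta})$, where $\delta>0$ depends only on $\varepsilon$. Summing over the blocks proves \eqref{gibbs}.

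\emph{The maximum.} Let $M$ be even with $|M-\lambda/\pi^2|\le1$. The nodes are then the midpoints of consecutive intervals of length $\pi$ that fill $(\omega_M,\infty)$, and $\omega_M$ is comparable to $\lambda$. On this half-line $f''=O(\omega^{-3})$. By the midpoint rule, $T_1(0)$ equals \eqref{integral} with $\Omega=\omega_M$, up to $O(\lambda^{-2})$. Also $T_1(\kappa)-T_1(0)=O(\sum_{m>M}\omega_m^{-3})=O(\lambda^{-2})$.

Finally, $\vartheta(\omega_M)=\pi+O(\lambda^{-1})$, and the integrand on the right of \eqref{integral} vanishes at $t=\pi$. Therefore
\[
T_1(\kappa)=\frac2\pi\int_0^\pi\frac{\sin t}t\Big(1+\frac{2t^2}\lambda\Big)dt+O(\lambda^{-2})=G+\frac4\lambda+O(\lambda^{-2}),
\]
which is \eqref{critical}.
\end{proof}

\end{document}
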